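# Learning the Metric from Two-Point Feedback: Near-Optimal Fast Rates under Exp-Concavity or Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz convex optimization on a known bounded domain in $\mathbb R^d$ when each loss can be evaluated exactly at two points. We give a method that learns a full-matrix metric from these values and draws its perturbations in that metric. With known constants, its expected regret on $\alpha$-exp-concave losses is logarithmic in the horizon $T$. For small $\alpha$ and large $T$, it attains the minimax order $d^2\alpha^{-1}\log T$. For stochastic problems, a parameter-free version always has expected error $\tilde O(\sqrt{d/T})$. The error improves to $\tilde O(d^2/T)$ if the losses are exp-concave or share a minimizer, without smoothness or strong convexity. For losses with a common zero on the unit ball and $d$ above an absolute constant, we prove a lower bound that matches up to logarithms. On this class, at accuracies below $c/d$, replacing a first-order oracle by a two-point oracle costs a factor $\tilde\Omega(d^{3/2})$, which exceeds the usual factor $d$.

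## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathcal X} f(x)\triangleq\mathbb E_{\xi\sim\Xi}[F(x;\xi)],\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is a convex body of diameter $D$ and each $F(\cdot;\xi)$ is convex and $L$-Lipschitz. A call to the stochastic zeroth-order oracle specifies two points and returns their losses on one fresh sample.

The worst case is well understood. Building on Agarwal et al. [1] and Nesterov and Spokoiny [15], Duchi et al. [3] and Shamir [20] showed that the optimal error after $T$ calls is of order $LD\sqrt{d/T}$. Ren and Luo [18] reached this rate, up to logarithms, with the parameter-free method POEM. Later work adds ellipsoidal sampling [21] and adaptive acceleration [2]. In this theory, $d$ two-point calls are worth about one stochastic gradient.

First-order methods do much better on two important classes. One consists of exp-concave losses, such as the squared, logistic and portfolio losses on bounded data. There the online Newton step (ONS) has logarithmic regret [9]. The other consists of interpolating problems, in which one point minimizes every sample loss. An example is the hinge loss on data that a feasible point separates with unit margin.

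The fast rates use a metric built from outer products of gradients, which a two-point oracle does not reveal. Agarwal et al. [1] obtained logarithmic two-point regret under strong convexity, but used $d+1$ points per round for exp-concave losses. Yu et al. [23] recently listed the exp-concave two-point case as open.

We determine the dimension dependence for both classes, up to logarithms.

- We introduce METER (**m**etric **e**stimation from **t**wo **e**valuations per **r**ound). Given $L$ and $\alpha$, its expected regret on exp-concave losses is $O(d^2(\alpha^{-1}+LD\log 2d)\log 2T)$. Theorem 4 gives a matching lower bound for small $\alpha$ and large $T$.
- For Problem (1), a version whose only inputs are $\mathcal X$ and $T$ keeps the rate of POEM, up to logarithms. It also attains a rate proportional to $d^2/T$ on both classes (Theorem 2).
- Under interpolation, $d^2/T$ is optimal up to logarithms for $T\ge d^3$ and large $d$, even for hinge losses (Theorem 3). On the same class a first-order oracle achieves $\tilde O(\sqrt d/T)$ (Proposition 2).

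**Table 1.** Error after $T$ two-point calls for $1$-Lipschitz losses on the unit ball, with $T\ge d$ and $\alpha\le1/2$.

| Result | Losses | Parameter-free | Error |
|---|---|---|---|
| Shamir [20] | convex | No | $O(\sqrt{d/T})$ |
| POEM [18] | convex | Yes | $\tilde O(\sqrt{d/T})$ |
| Theorem 2 | interpolating | Yes | $\tilde O(\min\{\sqrt{d/T},\,d^2/T\})$ |
| Theorem 2 | $\alpha$-exp-concave | Yes | $\tilde O(\min\{\sqrt{d/T},\,d^2/(\alpha T)\})$ |
| Theorem 3 ($d\ge d_0$) | interpolating | – | $\Omega(\min\{\sqrt{d/T},\,d^2/T\})$ |
| Theorem 4 ($T\ge d^3/\alpha^2$) | $\alpha$-exp-concave | – | $\Omega(d^2/(\alpha T))$ |

Several ingredients have precedents. Sampling in a learned metric is central to evolution strategies [8] and to second-order methods for one-point bandits [5, 10]. The quadratic surrogate in our analysis comes from ONS and MetaGrad [4, 9]. Sakaue et al. [19] applied it to linearized regrets of one sign. Rajaraman [17] used a hidden linear map and posterior Fisher information in a lower bound for one-point bandits.

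Our main technical contributions are two potential arguments. The first keeps a very noisy metric estimate well conditioned. The second limits how fast any two-point method can find the low-noise directions of an unknown covariance.

## 2 Preliminaries

### 2.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $\mathbb B^d$ for the unit ball. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ are absolute. A tilde hides logarithmic factors.

**Assumption 1.** The known set $\mathcal X$ is compact and convex, has diameter $D$, and contains a ball $x_0+r\mathbb B^d$ with $r>0$.

Such a ball always exists after passing to the affine hull, and $r$ does not enter our bounds.

**Assumption 2.** Every loss is convex and $L$-Lipschitz on $\mathcal X$.

Our fast rates need one of the following two conditions.

**Assumption 3 (exp-concavity).** For every loss $F$, the function $e^{-\alpha F}$ is concave on $\mathcal X$.

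**Assumption 4 (interpolation).** A fixed point $x_\star\in\mathcal X$ minimizes every loss over $\mathcal X$.

We also use the online protocol. In round $t$, an adversary picks a loss $F_t$, which may depend on earlier rounds. The learner picks $y_t,y_t'\in\mathcal X$ and observes $F_t(y_t)$ and $F_t(y'_t)$. The regret against a fixed $u\in\mathcal X$ is

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\Big(\frac{F_t(y_t)+F_t(y'_t)}2-F_t(u)\Big).$$

Problem (1) corresponds to $F_t=F(\cdot;\xi_t)$ with independent $\xi_t\sim\Xi$. We write $\mathbb E_t$ for expectation given the earlier rounds and $F_t$.

### 2.2 Finite Differences in a Variable Metric

Let $x_t\in\mathcal X$ and $A_t\succeq I/2$ be determined by the past. Independently draw $w_t$ uniformly from $\mathbb B^d$ and $z_t$ uniformly from the sphere of radius $\sqrt d$. As in [3], we perturb at two scales:

$$y_t=\Big(1-\frac1T\Big)x_t+\frac1T\Big(x_0+\frac r2w_t\Big),\qquad y'_t=y_t+\mu A_t^{-1/2}z_t,\qquad \mu=\frac r{576\,d^7T^3}.\tag{2}$$

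Both points lie in $\mathcal X$, and $g_t=\nabla F_t(y_t)$ exists almost surely. Define

$$s_t=\frac{F_t(y'_t)-F_t(y_t)}{\mu L},\qquad Q_t=\frac12\Big(\frac{d+2}dz_tz_t^\top-I\Big),\qquad h_t=\frac{A_t^{-1/2}g_t}L.\tag{3}$$

The single number $s_t$ yields nearly unbiased estimates of both $h_t$ and $h_th_t^\top$.

**Lemma 1.** *Let $a_t=\mathbb E_t\|h_t\|^2$ and $\omega=1/(6dT^2)$. Under Assumptions 1 and 2, we have $|s_t|\le\sqrt{2d}$ and*

$$\|\mathbb E_t[s_tz_t-h_t]\|\le\omega,\qquad \|\mathbb E_t[s_t^2Q_t-h_th_t^\top]\|\le\omega,$$

$$|\mathbb E_ts_t^2-a_t|\le\omega,\qquad \|\mathbb E_t[s_t^4Q_t^2]\|\le24da_t+\omega.$$

## 3 Zeroth-Order Optimization with a Learned Metric

Set

$$p=\log_2(128d),\qquad \ell=\log(6T),\qquad \beta=\frac1{250\,p^2\ell\,d^2}.$$

**Algorithm 1: METER$(L,\lambda,T)$.** Start from $x_1=x_0$ and $A_1=I$, and put $\eta=\beta/(2\lambda L)$. For $t=1,\dots,T$:

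1. Query the points (2), compute $s_t$, and clip it to $[-\sqrt{2d},\sqrt{2d}]$.
2. Set $\hat g_t=s_tA_t^{1/2}z_t$ and $A_t^+=A_t^{1/2}(I+\beta s_t^2Q_t)A_t^{1/2}$.
3. Let $x_{t+1}$ be the projection of $x_t-\eta(A_t^+)^{-1}\hat g_t$ onto $\mathcal X$ in the norm $\|\cdot\|_{A_t^+}$.
4. If $A_t^+\succeq I/2$, set $A_{t+1}=A_t^+$. Otherwise *reset* $A_{t+1}=I$.

Clipping keeps $A_t^+$ positive definite for any input. It is inactive when $L$ is a valid Lipschitz bound.

Adding a multiple of $\hat g_t\hat g_t^\top$ to the metric, as ONS would, inflates all directions by comparable factors in expectation. The negative eigenvalues of $Q_t$ cancel this inflation. As a result the metric is no longer monotone, and the analysis must show that resets are rare.

For Problem (1), the inputs $L$ and $\lambda$ can be removed. A first run with a POEM-type step size narrows the relevant scale to logarithmically many candidates.

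**Algorithm 2: Parameter-free METER$(T)$.** Let $N=\lfloor T/3\rfloor$ and $J=1+\lceil\log_2(d\sqrt T)\rceil$. If $N<J^2$, return $x_0$.

1. Starting from $x_0$, run $N$ rounds of rule (2) with horizon $N$ and $A_t=I$. Use
$$\hat g_t=\frac{F_t(y_t')-F_t(y_t)}\mu z_t,\qquad G_t=\sum_{k\le t}\|\hat g_k\|^2,\qquad x_{t+1}=\Pi_{\mathcal X}\Big(x_t-\frac{D\hat g_t}{\sqrt{G_t}}\Big),$$
where $\Pi_{\mathcal X}$ is the Euclidean projection and $0/0=0$. Let $u_0$ be the average of the $y_t$. If $G_N=0$, return $u_0$.
2. For $j=1,\dots,J$, put $L_j=2^{1-j}\sqrt{G_N}$ and run METER$(L_j,\,1/(4pL_jD),\,\lfloor N/J\rfloor)$. Let $u_j$ be the average of its query points.
3. For $0\le j<k\le J$, let $\Delta_{jk}=-\Delta_{kj}$ be the average of $F(u_j;\xi)-F(u_k;\xi)$ over $\lfloor N/J^2\rfloor$ fresh calls. Put $\Delta_{jj}=0$. Return a point $u_j$ minimizing $\max_k\Delta_{jk}$.

## 4 The Complexity Analysis

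Assumptions 1 and 2 hold throughout this section, and Algorithm 1 receives a valid bound $L$. Proofs are in Appendix B.

Noise in the metric can lower its smallest eigenvalue, but the same observations raise its determinant. We balance these effects with the potential

$$\Psi(A)=\operatorname{tr}(A^{-p})\,\det(A)^{-q},\qquad q=\frac1{d\ell}.$$

**Lemma 2.** *Each round of Algorithm 1 satisfies*

$$\mathbb E_t\Psi(A_t^+)\le(1+\omega)\Psi(A_t),\qquad \mathbb E_t\operatorname{tr}A_t^+\le(1+\omega)\operatorname{tr}A_t+1,$$

$$\mathbb E_t\log\det A_t^+\ge\log\det A_t+\tfrac\beta2\,\mathbb E_ts_t^2-\omega.$$

Resets divide the rounds into *epochs*. Within an epoch, let $\bar A_i$ be the metric after $i$ updates. It is taken before the reset test and frozen once the epoch ends.

**Lemma 3.** *Conditionally on the history at the start of an epoch,*

$$\mathbb E\operatorname{tr}\bar A_i\le6dT\quad\text{for all }i,\qquad \beta\,\mathbb E\sum_{t\in\text{epoch}}s_t^2\le4d\ell,$$

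*and the epoch ends with a reset with probability at most $1/2$.*

These estimates give a second-order regret bound for arbitrary convex losses.

**Proposition 1.** *Fix $u\in\mathcal X$ and $0<\lambda\le1/(LD)$, and let $Z_t=\langle g_t,y_t-u\rangle$. Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T(Z_t-\lambda Z_t^2)\le\frac{2d^2\ell}\lambda+1000\,\lambda p^2d^2\ell L^2D^2+5LD.$$

**Theorem 1.**

*(a) Under Assumption 3, Algorithm 1 with $\lambda=\frac14\min\{\alpha,1/(pLD)\}$ satisfies, for every fixed $u\in\mathcal X$,*

$$\mathbb E\,\mathrm{Reg}_T(u)=O\Big(d^2\big(\alpha^{-1}+LD\log 2d\big)\log 2T\Big).$$

*(b) Under Assumption 4, Algorithm 1 with $\lambda=1/(4pLD)$ satisfies*

$$\mathbb E\,\mathrm{Reg}_T(x_\star)=O\big(d^2LD\log(2d)\log(2T)\big).$$

In the stochastic setting, the algorithm need not know the constants or which assumption holds.

**Theorem 2.** *For Problem (1), Algorithm 2 makes at most $T$ calls, all at feasible points. Its output $\hat x$ satisfies*

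$$\mathbb Ef(\hat x)-\min_{\mathcal X}f=O\Big(\log^3(2dT)\,\min\Big\{LD\sqrt{\frac dT},\ \frac{d^2KD}T\Big\}\Big).$$

*Here $K=L$ under Assumption 4, $K=\max\{L,1/(\alpha D)\}$ under Assumption 3, and $K=\infty$ if neither holds.*

**Remark 1.** The radius $\mu$ is polynomially small, and much smaller than that of POEM. Our results assume exact function values.

## 5 Lower Bounds

Proofs for this section are in Appendix C.

Under interpolation the gradient noise is degenerate in some directions, and an algorithm could try to find and exploit them. The following model measures the cost of that search.

Let $W\in\mathbb R^{m\times m}$ have independent $N(0,1/m)$ entries, and let $\theta\sim N(0,\sigma^2I_m)$ be independent of $W$. Fix $\delta>0$. A sample is the vector

$$g=(\zeta,\ W^\top\zeta+\theta)+\delta\zeta'\in\mathbb R^{2m},\tag{4}$$

where $\zeta\in\mathbb R^m$ and $\zeta'\in\mathbb R^{2m}$ are fresh standard Gaussian vectors. A *measurement* adaptively selects $V\in\mathbb R^{2m\times2}$ with orthonormal columns and observes $V^\top g$ for a fresh sample. Directions of the form $(-Ww,w)$ are almost free of noise, but $W$ is hidden.

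**Lemma 4.** *Let $m\ge6$ and $\gamma>0$. Every $\hat w\in\mathbb B^m$ computed from $n$ measurements satisfies*

$$\mathbb E\langle\theta,\hat w\rangle^2\le\sigma^2\Big(1+\gamma m+\frac{24n}{m^2}+\frac{8n\sigma^2}\gamma\Big).$$

The bound does not depend on $\delta$. The quiet subspace is therefore of little use until $n$ is of order $m^3$.

**Theorem 3.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, and consider any randomized algorithm that makes $T\ge1$ two-point calls, anywhere in $\mathbb R^d$, and returns $\hat x\in\mathbb B^d$. There is a distribution over nonnegative $1$-Lipschitz convex losses with a common zero in $\mathbb B^d$ such that*

$$f(\hat x)\ge c\min\Big\{1,\ \sqrt{\frac dT},\ \frac{d^2}T\Big\}$$

*with probability at least $2/3$. Each loss is either zero or the positive part of an affine function.*

For comparison, a variant of the center-of-gravity method gives the following first-order bound.

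**Proposition 2.** *Suppose the losses are nonnegative, convex and $1$-Lipschitz on $\mathbb R^d$, with a common zero in $\mathbb B^d$. An algorithm that observes the value and a subgradient at one point $x_t\in\mathbb B^d$ per round can guarantee*

$$\sum_{t=1}^TF_t(x_t)\le4+5\sqrt d\,\big(\log T+\tfrac12\big).$$

**Remark 2.** Averaging the iterates gives expected error $\epsilon$ after $\tilde O(\sqrt d/\epsilon)$ first-order calls. For $d\ge d_0$ and $\epsilon\le c/(2d)$, Theorems 2 and 3 show that the two-point complexity of the same class is $\tilde\Theta(d^2/\epsilon)$. The ratio is $\tilde\Omega(d^{3/2})$.

Finally, the term $d^2\alpha^{-1}\log T$ in Theorem 1 is necessary.

**Theorem 4.** *Let $\mathcal X=\mathbb B^d$ and $0<\alpha\le1/2$. For every two-point algorithm, there are i.i.d. $1$-Lipschitz, $\alpha$-exp-concave losses and a point $u\in\mathcal X$ with*

$$\mathbb E\,\mathrm{Reg}_T(u)=\Omega\Big(\frac{d^2}\alpha\log\Big(1+\frac{\alpha^2T}{d^3}\Big)\Big).$$

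*If $T\ge d^3/\alpha^2$, the minimax expected error for Problem (1) on this class is $\Omega(d^2/(\alpha T))$.*

Hence the minimax regret on this class is $\Theta(d^2\alpha^{-1}\log T)$ whenever $\alpha\le1/\log(8d)$ and $T\ge d^6/\alpha^4$.

## 6 Conclusion

Two function values per round suffice to learn the metric behind the fast first-order rates. For exp-concave and interpolating losses on bounded domains, the resulting dimension factor is $d^2$. This factor is unavoidable in the regimes of Theorems 3 and 4.

Our upper bounds hold in expectation, and only the stochastic algorithm is parameter-free. Natural next questions concern unbounded domains, online adaptation to $\alpha$, and the optimal rate with $k$ evaluations per sample for $2<k<d$.

## A Some Basic Results

**Fact 1 (sphere moments).** Let $z$ be uniform on the sphere of radius $\sqrt d$. Then $\mathbb Ezz^\top=I$ and

$$\mathbb E[\langle h,z\rangle^2zz^\top]=\tfrac d{d+2}\big(\|h\|^2I+2hh^\top\big),\qquad \mathbb E\langle h,z\rangle^4\le3\|h\|^4,\qquad \mathbb E\langle h,z\rangle^6\le15\|h\|^6.$$

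**Fact 2 (Lieb–Thirring [12]).** For $B,C\succeq0$ and $p\ge1$, we have $\operatorname{tr}[(B^{1/2}CB^{1/2})^p]\le\operatorname{tr}(B^pC^p)$.

**Fact 3 (adaptive gradient descent [16]).** For any vectors $\hat g_t$, the iteration in Step 1 of Algorithm 2 satisfies $\sum_{t\le n}\langle\hat g_t,x_t-u\rangle\le\frac32D\sqrt{G_n}$ for all $n$ and all $u\in\mathcal X$.

**Fact 4 ([7, 11, 13]).** Let $X$ have density proportional to $e^{-d\|x\|^2/2}$ on a convex body. For $0<\|g\|\le1$ and $t>0$,

$$\mathbb P\big(\langle g,X-\mathbb EX\rangle\le-t\big)\le\min\{1-1/e,\ e^{-dt^2/2}\}.$$

**Fact 5 (van Trees [6]).** Let $\theta$ have a $C^1$ prior density on a cube in $\mathbb R^d$ that vanishes on the boundary and has Fisher information $\mathcal I_0$. Let the data have a likelihood that is $C^1$ in $\theta$, with mean-zero score and Fisher information $\mathcal I(\theta)$. Every estimator satisfies

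$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\operatorname{tr}\mathcal I_0+\mathbb E\operatorname{tr}\mathcal I(\theta)}.$$

## B The Proofs for Sections 2 and 4

In B.1–B.4 we rescale so that $L=D=1$. We omit the index $t$ when only one round is involved.

### B.1 Proof of Lemma 1

The matrix $Q$ has eigenvalue $(d+1)/2$ along $z$ and eigenvalue $-1/2$ on $z^\perp$. Therefore

$$\operatorname{tr}Q=1,\qquad \|Q\|\le d,\qquad \operatorname{tr}|Q|=d,\qquad Q^2=\tfrac14\big((d+2)zz^\top+I\big)\succeq\tfrac14I.\tag{5}$$

Put $v=A^{-1/2}z$ and $\bar s=\langle g,v\rangle=\langle h,z\rangle$. Since $A\succeq I/2$, we have $\|h\|^2\le2$ and $|s|,|\bar s|\le\|v\|\le\sqrt{2d}$.

Condition on $w$, which fixes $h$. Fact 1 gives $\mathbb E[\bar sz]=h$, $\mathbb E\bar s^2=\|h\|^2$ and $\mathbb E[\bar s^2Q]=hh^\top$. By (5) and Hölder's inequality,

$$\|\mathbb E[\bar s^4Q^2]\|\le\tfrac14\big(15(d+2)+3\big)\|h\|^4\le24d\|h\|^2.$$

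It remains to replace $\bar s$ by $s$. By convexity,

$$0\le s-\bar s\le\langle\nabla F(y+\mu v)-\nabla F(y),v\rangle.$$

Given $z$, the point $y$ is uniform on a ball of radius $\rho=r/(2T)$. The total variation distance between the laws of $y$ and $y+\mu v$ is at most $1-(1-\mu\|v\|/\rho)^d\le d\mu\|v\|/\rho$. Hence

$$\mathbb E_t|s-\bar s|\le\frac{4d^2\mu}\rho=\frac\omega{12d^4}.$$

On $[-\sqrt{2d},\sqrt{2d}]$, each of $sz$, $s^2$, $s^2Q$ and $s^4Q^2$ is Lipschitz in $s$ with constant at most $4(2d)^{3/2}d^2\le12d^4$. The four bounds follow. ∎

### B.2 Proof of Lemma 2

Let $E=\beta s^2Q$ and $b=\|\mathbb E_tE^2\|$. Lemma 1 and (5) give

$$\|E\|\le2\beta d^2\le\tfrac12,\qquad \operatorname{tr}E=\beta s^2,\qquad \mathbb E_tE\succeq-\beta\omega I,\qquad b\le\beta^2(24da+\omega).$$

For $|x|\le1/2$ we use $\log(1+x)\ge x-x^2$ and $|\log(1+x)|\le2|x|$.

*The potential.* Apply Fact 2 with $B=A^{-1}$ and $C=(I+E)^{-1}$ to get

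$$\Psi(A^+)\le\det(A)^{-q}\operatorname{tr}(A^{-p}e^{-X}),\qquad X=p\log(I+E)+q\log\det(I+E)\,I.$$

By (5), $q|\log\det(I+E)|\le2qd\beta s^2\le2\beta s^2$. Thus $\|X\|\le1$, and so $e^{-X}\preceq I-X+X^2$. All these matrices commute with $E$, and

$$-X\preceq-pE+pE^2-q(\operatorname{tr}E-\operatorname{tr}E^2)I,$$

$$X^2\preceq8p^2E^2+8\beta^2s^4I\preceq(8p^2+32)E^2.$$

We have $q\,\mathbb E_t\operatorname{tr}E^2\le qdb\le b$. Also $8p^2+p+33\le9p^2$, because $p\ge7$. Therefore

$$\mathbb E_te^{-X}\preceq\big(1+p\beta\omega-q\beta(a-\omega)+9p^2b\big)I\preceq(1+\omega)I.$$

The last step uses $216p^2\beta d\le q$ and $p\beta+q\beta+9p^2\beta^2\le1$. This proves the first claim.

*The trace.* Since $h^\top Ah=\|g\|^2\le1$, Lemma 1 gives

$$\mathbb E_t\operatorname{tr}A^+=\operatorname{tr}A+\operatorname{tr}(A\,\mathbb E_tE)\le(1+\beta\omega)\operatorname{tr}A+\beta.$$

*The determinant.* Using $a\le\mathbb E_ts^2+\omega$ and $24\beta d^2\le1/2$, we obtain

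$$\mathbb E_t\log\det(I+E)\ge\beta\,\mathbb E_ts^2-db\ge\tfrac\beta2\,\mathbb E_ts^2-\omega.\qquad∎$$

### B.3 Proof of Lemma 3

An epoch starts from $I$ and has at most $T$ rounds, and $\omega T\le1$. Iterating Lemma 2 gives

$$\mathbb E\operatorname{tr}\bar A_i\le e(d+T)\le6dT,\qquad \mathbb E\Psi(\bar A_i)\le ed.$$

Let $\bar A$ be the final matrix of the epoch. Since $\det(\bar A)^{1/d}\le\operatorname{tr}\bar A/d$, Jensen's inequality yields

$$\mathbb E\log\det\bar A\le d\ell,\qquad \mathbb E\det(\bar A)^q\le(6T)^{1/\ell}=e.$$

Summing the determinant inequality of Lemma 2 now gives $\beta\,\mathbb E\sum s_t^2\le2(d\ell+1)\le4d\ell$.

A reset implies $\operatorname{tr}\bar A^{-p}\ge2^p=128d$. By Cauchy–Schwarz,

$$\sqrt{128d}\;\mathbb P(\text{reset})\le\mathbb E\sqrt{\Psi(\bar A)\det(\bar A)^q}\le e\sqrt d.$$

So the probability of a reset is below $1/2$. ∎

### B.4 Proof of Proposition 1

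Write $R_t=\|x_t-u\|_{A_t}^2$ and $Y_t=\langle g_t,x_t-u\rangle$. The projection is nonexpansive, so

$$\|x_{t+1}-u\|_{A_t^+}^2\le\|x_t-u\|_{A_t^+}^2-2\eta\langle\hat g_t,x_t-u\rangle+\eta^2\|\hat g_t\|^2_{(A_t^+)^{-1}}.$$

The vector $z_t$ is an eigenvector of $I+\beta s_t^2Q_t$ with eigenvalue at least one. Hence the last squared norm is at most $ds_t^2$. Testing the bounds of Lemma 1 against $A_t^{1/2}(x_t-u)$ gives

$$\mathbb E_t\|x_{t+1}-u\|_{A_t^+}^2\le R_t+\mathbb E_t\big[\beta Y_t^2-2\eta Y_t+\eta^2ds_t^2\big]+\omega R_t+2\eta\omega\sqrt{R_t}.$$

Sum this over an epoch, conditionally on its start. Initially $R_t\le1$. Since $R_t\le\operatorname{tr}A_t$, Lemma 3 shows that $\omega\,\mathbb E\sum R_t$ and $\omega\,\mathbb E\sum\sqrt{R_t}$ are both at most one. Dividing by $2\eta=\beta/\lambda$ and using Lemma 3 again, we get

$$\mathbb E\sum_{t\in\text{epoch}}(Y_t-\lambda Y_t^2)\le\frac{2\lambda}\beta+1+\frac{d^2\ell}\lambda.$$

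The $k$-th epoch occurs with probability at most $2^{1-k}$. The expected sum over all rounds is therefore at most twice this bound.

Finally, $|Z_t-Y_t|\le1/T$ and $|Z_t|,|Y_t|,\lambda\le1$. Replacing $Y_t$ by $Z_t$ thus costs at most $3$ in total. Undoing the scaling proves the claim. ∎

### B.5 Proof of Theorem 1

We have $|F_t(y_t')-F_t(y_t)|\le LD/T$, so it suffices to bound the regret of the points $y_t$.

(a) We follow [9]. The function $e^{-4\lambda F_t}$ is concave because $4\lambda\le\alpha$. Its tangent inequality at $y_t$ gives

$$F_t(y_t)-F_t(u)\le\frac{\log(1+4\lambda Z_t)}{4\lambda}\le Z_t-\lambda Z_t^2.$$

Here we used $\log(1+x)\le x-x^2/4$ on $(-1,1]$.

(b) For $u=x_\star$ we have $0\le F_t(y_t)-F_t(x_\star)\le Z_t\le LD$. Hence $Z_t\le2(Z_t-\lambda Z_t^2)$.

In both cases, substitute the stated $\lambda$ into Proposition 1. ∎

### B.6 Proof of Theorem 2

Each step makes at most $N$ calls. If $N<J^2$, then $T\lesssim\log^2(2dT)$ and the trivial bound $LD$ suffices. Otherwise, let $x_\star$ minimize $f$, and put $e_j=f(u_j)-f(x_\star)$ and $e_*=\min_je_j$.

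*The first candidate.* We have $\|\hat g_t\|\le dL$, and Lemma 1 gives $\mathbb E\|\hat g_t\|^2\le2dL^2$. For every stopping time $\tau\le N$, convexity, Lemma 1 and Fact 3 imply

$$\mathbb E\sum_{t\le\tau}\big(f(y_t)-f(x_\star)\big)\le\tfrac32D\,\mathbb E\sqrt{G_\tau}+2LD.\tag{6}$$

Taking $\tau=N$ gives $\mathbb Ee_0\lesssim LD\sqrt{d/N}$.

Now suppose $K<\infty$. Let $\tau$ be the first time at which $G_t>K^2$, or $N$ if there is none. Then $\sqrt{G_\tau}\le K+dL$. The summands in (6) are nonnegative, so

$$\mathbb E\big[e_0\mathbf 1\{G_N\le K^2\}\big]\lesssim dKD/N.$$

*The grid.* Suppose $G_N>K^2$. Then $L_1>K$ and $L_J\le L\le K$, so some $j$ has $K\le L_j\le2K$. This index is determined by Step 1.

Under Assumption 4, apply Theorem 1(b) to run $j$. Under Assumption 3, apply Theorem 1(a) with exp-concavity parameter $1/(L_jD)\le\alpha$. The query points of a round are independent of its sample. By Jensen's inequality, the conditional mean of $e_j$ is at most the expected regret divided by $\lfloor N/J\rfloor$. Combining the two cases for $G_N$ gives

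$$\mathbb Ee_*\lesssim\min\big\{LD\sqrt{d/T},\ d^2KD\log^3(2dT)/T\big\}.\tag{7}$$

*A variance bound.* For $K<\infty$ and $x\in\mathcal X$,

$$\mathbb E\big(F(x;\xi)-F(x_\star;\xi)\big)^2\le5KD\big(f(x)-f(x_\star)\big).\tag{8}$$

This is immediate under Assumption 4. Under Assumption 3 it is the usual Bernstein condition (compare [14]). To verify it, put $U=(F(x;\xi)-F(x_\star;\xi))/(KD)\in[-1,1]$. Concavity of $e^{-F/(KD)}$ at $\bar x=(x+x_\star)/2$ gives

$$\frac{F(\bar x;\xi)-F(x_\star;\xi)}{KD}\le\frac U2-\log\cosh\frac U2\le\frac U2-\frac{U^2}{10}.$$

The left side has nonnegative mean, which proves (8).

*Selection.* Condition on the candidates. Apply Hoeffding's inequality, or Bernstein's inequality with (8), and take a union bound. With probability at least $1-1/T$, all pairs satisfy

$$|\Delta_{jk}-(e_j-e_k)|\le\tfrac14(e_j+e_k)+\chi,\qquad \chi\lesssim\log^3(2dT)\min\Big\{\frac{LD}{\sqrt T},\frac{KD}T\Big\}.$$

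On this event, the best candidate $j_*$ has $\max_k\Delta_{j_*k}\le e_*/2+\chi$. The selected index $\hat\jmath$ therefore satisfies

$$\tfrac34e_{\hat\jmath}-\tfrac54e_*-\chi\le\Delta_{\hat\jmath j_*}\le\tfrac12e_*+\chi.$$

Thus $e_{\hat\jmath}\le3e_*+3\chi$. The complementary event contributes at most $LD/T$ to the mean, and (7) completes the proof. ∎

## C The Proofs for Section 5

### C.1 Proof of Lemma 4

By conditioning on its seed, we may assume the strategy is deterministic. Let $\mathcal H_t$ be the history of $t$ measurements. Split $V_t$ into an upper block $P_t$ and a lower block $B_t$, both of size $m\times2$. Given $(W,\theta,\mathcal H_{t-1})$, the next observation has law $N(B_t^\top\theta,\Gamma_t)$, where

$$R_t=P_t+WB_t,\qquad \Gamma_t=R_t^\top R_t+\delta^2I_2.$$

Define $N_t=B_t\Gamma_t^{-1}B_t^\top$ and $J_t=\sum_{k\le t}N_k$. Let $S_t\in\mathbb R^{m\times m}$ be the gradient in $W$ of the log posterior density of $(W,\theta)$ given $\mathcal H_t$. Set

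$$M_t=\mathbb E[S_t^\top S_t\mid\mathcal H_t],\qquad \bar N_t=\mathbb E[N_t\mid\mathcal H_{t-1}].$$

Then $S_0=-mW$ and $M_0=m^2I$. The matrix $\bar N_t$ has rank at most two, since $B_t$ is determined by $\mathcal H_{t-1}$.

Because $\delta>0$, each likelihood factor is smooth and bounded, with logarithmic derivatives of polynomial growth. The priors are Gaussian. So all expectations below are finite, and integration by parts has no boundary terms.

*Step 1: a derivative computation.* Fix $v\in\mathbb R^m$ and omit the index $t$ on $B,R,\Gamma,N$. Put $c=B^\top v$ and $\nu=c^\top\Gamma^{-1}c=v^\top Nv$. Let $r_j^\top$ be row $j$ of $R$. Let $\partial_j$ denote differentiation in $W$ along $e_jv^\top$, where $e_j$ is the $j$-th basis vector. Then

$$\partial_jR=e_jc^\top,\qquad \partial_j\Gamma=r_jc^\top+cr_j^\top.$$

The Fisher information of the observation in this direction is

$$I_j=\tfrac12\operatorname{tr}\big[(\Gamma^{-1}\partial_j\Gamma)^2\big]=(r_j^\top\Gamma^{-1}c)^2+(r_j^\top\Gamma^{-1}r_j)\,\nu.$$

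Since $\sum_jr_jr_j^\top\preceq\Gamma$, we obtain

$$\sum_{j=1}^mI_j\le3\nu.\tag{9}$$

*Step 2: information about $W$ grows slowly.* The increment $S_t-S_{t-1}$ is the score of the $t$-th observation. It has mean zero given $(W,\theta,\mathcal H_{t-1})$. The conditional mean of $\|(S_t-S_{t-1})v\|^2$ is $\sum_jI_j$. By (9),

$$\mathbb E[M_t\mid\mathcal H_{t-1}]\preceq M_{t-1}+3\bar N_t.\tag{10}$$

*Step 3: a quiet measurement requires information about $W$.* We prove a Hardy-type inequality by Stein's integration by parts [22]. Let $\varphi=R\Gamma^{-1}c\in\mathbb R^m$. Then $\|\varphi\|^2\le\nu$, and direct differentiation gives $\partial_j\varphi_j=\nu-I_j$. With all expectations conditional on $\mathcal H_{t-1}$, inequality (9) yields

$$(m-3)\,\mathbb E\nu\le\mathbb E\sum_j\partial_j\varphi_j=-\mathbb E\langle S_{t-1}v,\varphi\rangle\le\sqrt{v^\top M_{t-1}v}\,\sqrt{\mathbb E\nu}.$$

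Since $v$ is arbitrary and $m\ge6$,

$$\bar N_t\preceq\frac{M_{t-1}}{(m-3)^2}\preceq\frac4{m^2}M_{t-1}.\tag{11}$$

*Step 4: a determinant potential.* Define

$$\Phi_t=I+\frac\gamma{m^2}M_t+\sigma^2\,\mathbb E[J_t\mid\mathcal H_t].$$

By (10),

$$\mathbb E[\Phi_t\mid\mathcal H_{t-1}]\preceq\Phi_{t-1}+\Big(\frac{3\gamma}{m^2}+\sigma^2\Big)\bar N_t.$$

By (11), $\bar N_t\preceq(4/\gamma)\Phi_{t-1}$. As $\bar N_t$ has rank at most two, $\operatorname{tr}(\Phi_{t-1}^{-1}\bar N_t)\le8/\gamma$. Concavity of $\log\det$ then gives

$$\mathbb E\log\det\Phi_t\le\mathbb E\log\det\Phi_{t-1}+\frac{24}{m^2}+\frac{8\sigma^2}\gamma.$$

We have $\Phi_0=(1+\gamma)I$. Summing over $t$ and applying Jensen's inequality once more gives

$$\mathbb E\log\det(I+\sigma^2J_n)\le\mathbb E\log\det\Phi_n\le\gamma m+\frac{24n}{m^2}+\frac{8n\sigma^2}\gamma.\tag{12}$$

*Step 5: estimating $\theta$.* Given $(W,\mathcal H_n)$, the vector $\theta$ is Gaussian with covariance $\sigma^2(I+\sigma^2J_n)^{-1}$. Let $\bar\theta$ be its conditional mean. The law of total variance and the inequality $x/(1+x)\le\log(1+x)$ give

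$$\mathbb E\|\bar\theta\|^2=\sigma^2\,\mathbb E\operatorname{tr}\big[I-(I+\sigma^2J_n)^{-1}\big]\le\sigma^2\,\mathbb E\log\det(I+\sigma^2J_n).$$

Finally, $\mathbb E\langle\theta,\hat w\rangle^2\le\sigma^2+\mathbb E\|\bar\theta\|^2$, and (12) proves the lemma. ∎

### C.2 Proof of Theorem 3

Take $m=\lfloor d/2\rfloor$. If $d$ is odd, the losses ignore the last coordinate. Set

$$\gamma=\frac1{16000},\qquad n=\min\Big\{T,\Big\lfloor\frac{\gamma m^3}{24}\Big\rfloor\Big\},\qquad \sigma=\min\Big\{1,\gamma\sqrt{\frac m{8n}}\Big\},$$

and put $\delta=\sigma/80$ and $\tau=\sigma\sqrt m/10$.

*The instance.* Given $(W,\theta)$, draw $g$ from (4). Independently declare the sample *active* with probability $\pi_0=n/(10T)$. Call it *regular* if $\|\zeta\|^2+\|\zeta'\|^2\le4m$. For an active regular sample, define

$$F(x;\xi)=\frac{\max\{0,\ \tau+\langle g,x\rangle\}}{9\sqrt m}.$$

For every other sample, set $F=0$.

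Call $(W,\theta)$ *good* if $\|W\|\le3$ and $\frac12\sigma\sqrt m\le\|\theta\|\le2\sigma\sqrt m$. By Gaussian concentration, goodness and regularity each fail with probability $e^{-\Omega(m)}$.

For good $(W,\theta)$, regular samples have $\|g\|\le9\sqrt m$, so all losses are $1$-Lipschitz. The point

$$x_\star=\frac{(W\theta,\,-\theta)}{4\|\theta\|}$$

lies in the unit ball. Every regular sample satisfies

$$\langle g,x_\star\rangle=-\tfrac14\|\theta\|+\delta\langle\zeta',x_\star\rangle\le-\tfrac18\sigma\sqrt m+2\delta\sqrt m=-\tau.$$

So $x_\star$ is a common zero of the losses.

Conditioning on regularity preserves the mean of $g$, by symmetry. For large $m$, a sample is regular with probability at least $1/2$. Jensen's inequality shows that every $x=(x',w)$ with $|\langle\theta,w\rangle|\le\tau/2$ has

$$f(x)\ge\frac{\pi_0}2\cdot\frac{\tau/2}{9\sqrt m}=\frac{\pi_0\sigma}{360}.\tag{13}$$

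*Simulation.* We simulate the algorithm with $n$ measurements. The simulator draws the activity indicators itself and answers inactive calls with zeros. On an active call, it measures a plane containing both query vectors and answers as if the sample were regular. It stops and outputs zero if more than $n$ calls are active.

Let $\hat w$ be the second block of its output. For $m\ge1/\gamma$, Lemma 4 gives $\mathbb E\langle\theta,\hat w\rangle^2\le4\gamma m\sigma^2$. By Markov's inequality,

$$\mathbb P\big(|\langle\theta,\hat w\rangle|>\tau/2\big)\le1600\gamma=0.1.$$

More than $n$ calls are active with probability at most $0.1$. Since $n\le m^3$, for large $m$ there is probability at most $0.1$ that $(W,\theta)$ is not good or that one of the first $n$ active samples is irregular.

Outside these three events, the simulated and true runs agree, the instance is good, and (13) applies to $\hat x$. Hence some good $(W,\theta)$ gives $f(\hat x)\ge\pi_0\sigma/360$ with probability at least $0.7$. Finally,

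$$\pi_0\sigma\gtrsim\frac nT\min\Big\{1,\sqrt{\frac mn}\Big\}\gtrsim\min\Big\{1,\sqrt{\frac dT},\frac{d^2}T\Big\}.\qquad∎$$

### C.3 Proof of Proposition 2

Let $\nu$ be the measure with density $e^{-d\|x\|^2/2}$, and put $C_1=\mathbb B^d$. In round $t$, query the $\nu$-centroid $x_t$ of $C_t$. Observe $\phi_t=F_t(x_t)$ and a subgradient $g_t$. If $\phi_t<4/T$, keep $C_{t+1}=C_t$. Otherwise make the cut

$$C_{t+1}=C_t\cap\{x:\langle g_t,x-x_t\rangle\le-\phi_t/2\}.$$

Convexity gives $\langle g_t,x_\star-x_t\rangle\le-\phi_t$. Every point of $(1-1/T)x_\star+T^{-1}\mathbb B^d$ is within $2/T$ of $x_\star$, so this ball survives all cuts. Consequently

$$\nu(C_{T+1})\ge T^{-d}e^{-d/2}\,\nu(C_1).$$

By Fact 4, each cut lowers $\log\nu(C_t)$ by at least $\max\{0.45,\ d\phi_t^2/8\}\ge\sqrt d\,\phi_t/5$. The rounds with a cut therefore have total loss at most $5\sqrt d(\log T+1/2)$. The other rounds contribute at most $4$. ∎

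### C.4 Proof of Theorem 4

Let $\mathcal P_a$ have density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. Its Fisher information for location is $\pi^2/a^2$, and its variance is $(1/3-2/\pi^2)a^2$.

*The instance.* Let $\zeta$ have independent coordinates with law $\mathcal P_{1/(4\sqrt d)}$, and let $v=\Theta(1/d)$ be their variance. Put $\kappa=4\alpha v$. Give $\theta$ independent coordinates with law $\mathcal P_{\kappa/\sqrt d}$, so that $\|\theta\|\le\kappa$. For $g=\theta+\zeta$ with fresh $\zeta$, define

$$F(x;g)=\langle g,x\rangle+2\alpha\langle g,x\rangle^2.$$

We have $\|g\|\le1/2$. On $[-1/2,1/2]$, the function $\phi(s)=s+2\alpha s^2$ satisfies $0\le\phi'\le2$ and $\phi''\ge\alpha(\phi')^2$. Hence $F$ is $1$-Lipschitz and $\alpha$-exp-concave on $\mathbb B^d$.

The objective

$$f_\theta(x)=\langle\theta,x\rangle+2\alpha\langle\theta,x\rangle^2+\tfrac\kappa2\|x\|^2$$

is $\kappa$-strongly convex. Its unconstrained minimizer is

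$$x_\theta=-\frac\theta{\kappa(1+b)}\in\mathbb B^d,\qquad b=\frac{\|\theta\|^2}v\le\frac18.$$

*Reduction to estimation.* The Jacobian of $\theta\mapsto-\kappa x_\theta$ is symmetric, with smallest eigenvalue $(1-b)/(1+b)^2\ge1/2$. Thus $\|\theta-\theta'\|\le2\kappa\|x_\theta-x_{\theta'}\|$ on the support of the prior.

Given a point $y$, let $\hat\theta$ minimize $\|y-x_{\theta'}\|$ over that support. Then $\|\hat\theta-\theta\|\le4\kappa\|y-x_\theta\|$, so

$$f_\theta(y)-f_\theta(x_\theta)\ge\frac{\|\hat\theta-\theta\|^2}{32\kappa}.$$

*Information.* Strengthen each call so that it reveals the projection of $g$ onto the span of the two query points. The Fisher information matrix of this observation has rank at most two. By data processing it is at most $16\pi^2d\,I$, so its trace is at most $32\pi^2d$. The traces add over adaptive calls, because the scores are martingale differences.

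If $y$ is computed from $t$ calls, Fact 5 gives

$$\mathbb E\big[f_\theta(y)-f_\theta(x_\theta)\big]\ge\frac d{32\pi^2\kappa\,(d/\kappa^2+32t)}.$$

Recall that $\kappa=\Theta(\alpha/d)$. Taking $t=T$ gives the bound for Problem (1). Applying the inequality to both query points and summing over $t=0,\dots,T-1$ gives the regret bound. Each bound holds on average over $\theta$, and hence for some fixed $\theta$. ∎
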